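# Which Dependency Patterns Make a Design Structure Matrix Easy to Sequence?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the numerical Design Structure Matrix (DSM) model, tasks that can force one another to be reworked are sequenced so as to minimize expected completion time. The problem is known to be NP-hard. We ask which patterns of dependence make it easy, whatever the times and probabilities. First, we solve it exactly in $O(sn^3)$ arithmetic operations, where $n$ is the number of tasks and $s$ is the number of strongly connected sets of tasks. Next, we prove it strongly NP-hard for hub-and-spoke patterns, for pentadiagonal matrices, and for symmetric probabilities. We then show that $s$ is the right measure of difficulty, assuming a non-uniform form of the Exponential Time Hypothesis. A class of patterns with mutual dependencies is solvable in polynomial time exactly when $s$ is polynomially bounded on it. For classes of arbitrary patterns, the same holds with "quasi-polynomial" in both places. Finally, a greedy rule comes within a factor of 2 of the optimum for reversible probabilities, and hence for symmetric matrices and tree patterns.

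## 1. Introduction

A development team usually knows which of its tasks depend on which long before it can estimate durations or chances of rework. The resulting pattern of marks is often far from arbitrary. It may be sparse, it may hug the diagonal, or it may be organized around one integration task.

Banerjee, Carrillo and Paul (2007) proved that sequencing a numerical DSM is NP-hard. Their proof starts from the minimum feedback arc set problem, which is trivial on trees. One might therefore expect the difficulty to disappear when the feedback loops are simply arranged. They also found a simplified model of iteration in which symmetric probabilities make the shortest-processing-time rule optimal. This suggests that symmetry might help in the full model as well.

We show that both expectations fail, and we identify what does help. Call any strongly connected set of tasks a *block*. The problem can be solved in time roughly proportional to the number of blocks. Conversely, every pattern of mutual dependencies with many blocks encodes a correspondingly large Subset Sum problem. Under a hypothesis stated in Section 3.4, this classifies every class of such patterns. For patterns with one-way dependencies, our classification is only at the level of quasi-polynomial time.

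Section 2 reviews earlier work. Section 3 gives the algorithm, the hardness results and the classification. Section 4 analyzes a heuristic, and Section 5 concludes. The lemmas are proved in the Appendix.

## 2. Background and Related Literature

The DSM is due to Steward (1981), and the Markov model studied here to Smith and Eppinger (1997). Nasr et al. (2016) extend the evaluation of that model to networks with parallel tasks. The closest work to ours is Banerjee et al. (2007), who give an integer program, the hardness theorem and two heuristics. We know of no earlier complexity result for the full model on restricted patterns.

Several of our tools are borrowed. Dynamic programming over connected or strongly connected sets is used by Björklund et al. (2012) and Gruber (2012). Separating small jobs by barrier jobs is a standard device (Garey and Johnson 1979), as is listing subset sums in groups (Horowitz and Sahni 1974). Lemma 2 is a quantitative use of aggregation (Simon and Ando 1961). Lemma 3 is in the spirit of the structure theory of graphs whose spanning trees have few leaves (Kleitman and West 1991). The goal of a lower bound for every class of graphs follows Marx (2010).

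Among recent sequencing results, the nearest in technique is a quadratic Partition gadget that proves the airplane refueling problem NP-complete (arXiv:2612.10978). That paper leaves strong NP-hardness open, and we do not use its result.

## 3. Analysis of Dependency Patterns

### 3.1 Problem Description

Let $V$ be a set of $n$ tasks with expected times $t_v\ge0$. When $u$ finishes, it calls $v$ with probability $P_{uv}$; this is the entry $p_{vu}$ of the usual DSM. We assume that $P_{uu}=0$, that row sums are at most 1, and that $I-P$ is invertible. All data are rational.

For $S\subseteq V$, a *run in $S$* follows the calls and stops as soon as no task of $S$ is called. Its expected duration from $v$ satisfies

$$h_S(v)=t_v+\sum_{u\in S}P_{vu}h_S(u)\qquad(v\in S),\tag{1}$$

and we set $h_S=0$ outside $S$. A task is *present* once it has been sequenced. If sequencing $v$ makes $S$ the set of present tasks, the *stage time* of $v$ is $h_S(v)$. The cost of a sequence is the sum of its stage times. Write $f(S)$ for the least cost of a sequence of $S$, and $f=f(V)$.

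Let $H_S(u,v)$ be the probability that a run in $S$ from $u$ visits $v$. Splitting the run at its first visit to $v$ gives

$$h_S(u)=h_{S\setminus v}(u)+H_S(u,v)\,h_S(v).\tag{2}$$

Thus $h_S$ increases with $S$. Telescoping (2) along an optimal sequence shows that $h_S(u)\le f$ for all $S$ and $u$.

A *pattern* is a digraph $D$ on $V$. An instance is *on $D$* if $P_{uv}>0$ only when $uv$ is an arc; arcs may carry probability zero. The pattern is *mutual* if its arcs come in opposite pairs. Stars and trees are regarded as mutual patterns.

A *block* is a nonempty set that induces a strongly connected subgraph. It need not be maximal. A *petal* on a block $C$ is a directed path of one or more tasks outside $C$, with an arc from $C$ to its first task and an arc from its last task to $C$. Let $s$ be the number of blocks of $D$. Let $m$ be the largest number of vertex-disjoint petals on one block.

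### 3.2 A Dynamic Programming Formulation

**Theorem 1:** *Every instance on $D$ can be solved in $O(sn^3)$ arithmetic operations on numbers of polynomial length. Moreover, $2^m\le s\le(n+1)^{m+1}$.*

**Proof:** The value $f(S)$ is the sum of $f(C)$ over the strong components $C$ of $S$. It is at least this sum by monotonicity. To attain it, sequence the components one after another so that no arc leads from a later component to an earlier one. Hence, for a block $C$,

$$f(C)=\min_{v\in C}\Big\{h_C(v)+\sum_{C'}f(C')\Big\},$$

where $C'$ ranges over the strong components of $C\setminus v$. We evaluate this recursion, storing the values in a trie. Each block needs one linear system, at most $n$ computations of components and at most $n^2$ look-ups, for $O(n^3)$ operations in all. Each value is a sum of at most $n$ ratios of determinants in the data.

Adding any subfamily of $m$ disjoint petals to their block gives a block, so $s\ge2^m$. By Menger's theorem, the petals on any block $C$ can all be met by a set $Z$ of at most $m$ tasks outside $C$. Then $C$ is a strong component of $D-Z$. So $C$ is determined by $Z$ and one of its own tasks, which gives the upper bound. Q.E.D.

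**Example.** Suppose the only marks above the diagonal of the DSM lie on the first superdiagonal. The lower triangle may be arbitrary. Every descending arc then goes from some task $j$ to $j-1$, so every block is an interval. The problem is solved in $O(n^5)$ operations.

### 3.3 Complexity of Hub-and-Spoke Projects

**Theorem 2:** *The DSM problem is strongly NP-hard on stars.*

**Proof:** We give a construction more general than needed here, because Section 3.4 uses it again.

It is described as an electrical network (Doyle and Snell 1984). Choose conductances $c_{uv}=c_{vu}\ge0$ and injected currents $a_v\ge0$. Choose also total conductances $d_v\ge\sum_uc_{uv}$, whose surplus leads to ground. Put $P_{uv}=c_{uv}/d_u$ and $t_v=a_v/d_v$. Then (1) is Kirchhoff's law, and $h_S$ is the voltage when all absent tasks are grounded.

The network has a *hub*, some *legs*, and *barriers* $1,\dots,M$. Leg $i$ is an interval $[0,L_i]$ with tasks at certain positions in $[0,L_i)$, including position 0. The tasks cut the leg into *gaps*, each of length at least 1. Let $K\ge3$ be an integer no smaller than the number of tasks or $\sum_iL_i$. Given parameters $\sigma,T_1,\dots,T_M\in[0,K^6]$, put

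$$p=\frac1{2K},\qquad \theta=2K^4,\qquad \delta=K^{-\kappa},\qquad N_z=\theta+z,\qquad w_z=\frac{1-\delta pT_z}{pN_z}.$$

Here $\kappa$ is a large absolute constant. The symbol $O(\delta^j)$ denotes a quantity bounded by $K^{O(1)}\delta^j$, with the exponent of $K$ independent of $\kappa$. The network is as follows.

- The hub has total conductance $1/p$ and no injected current. Its row sum will be at most $1/2$.
- A gap of length $g$ has resistance $\delta g$ and injects current $\sigma\delta g/2$ at each end. The point $L_i$ is grounded. The task at position 0 is joined to the hub by conductance 1 and receives a further current $\theta$. Leg tasks have no other connections.
- Barrier $z$ is joined to the hub by conductance $\delta^3$. It has total conductance $\delta^3/w_z$ and current $1/(pw_z)$.

At any point in a sequence, the *reach* $x_i$ of leg $i$ is the least position of an absent task on it, or $L_i$ if there is none. Put

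$$X=\sum_ix_i,\qquad Y=\sum_ix_i^2,\qquad N=\theta+(\text{number of barriers present}).$$

Let $X_z,Y_z$ be the values of $X,Y$ when barrier $z$ is sequenced. A step that increases a reach is an *advance*, and $\Delta$ denotes the increase. A sequence is *regular* if the hub precedes all barriers and advances, and the barriers appear in the order $1,\dots,M$.

The weights $w_z$ make leg tasks indifferent, to first order, between going before and after a barrier. The following lemma identifies what remains.

**Lemma 1.** *Every optimal sequence is regular. For a number $F$ independent of the sequence, each regular sequence costs $F+\delta^2Q+O(\delta^3)$, where*

$$Q=\sum_{z}\Big[\frac p2(X_z-T_z)^2+\Big(\frac{\sigma}{2N_z}-\frac12\Big)Y_z\Big]+\sum_{\text{advances}}\gamma(N)\Delta^2,\qquad \gamma(N)=\frac\sigma4-\frac{(1-p)N}2 .$$

We can compute $F$ to within $O(\delta^3)$ by evaluating one regular sequence. Below, "const" denotes a computable term that is independent of the sequence.

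We reduce from 3-Partition, which is strongly NP-complete (Garey and Johnson 1979). We are given $3M$ integers $L_i$ strictly between $B/4$ and $B/2$, with total $MB$. The question is whether they split into $M$ groups of sum $B$.

Use legs of length $L_i$ with one task each, so that the pattern is a star. Set $T_z=zB$ and $\sigma=p\theta$. Leg $i$ advances once, by $L_i$, and its coefficient $\gamma(N)$ is larger by $(1-p)/2$ for each barrier that follows it. The last sum in $Q$ is therefore $\text{const}+\frac{1-p}2\sum_zY_z$, and

$$Q=\text{const}+\frac p2\sum_z\Big[(X_z-T_z)^2-\frac{zY_z}{N_z}\Big].\tag{3}$$

We have $0\le\sum_zzY_z/N_z\le K^4/\theta=1/2$. If the partition exists, some regular sequence has $X_z=T_z$ for all $z$, and its value of $Q$ is at most the constant in (3). Otherwise every regular sequence exceeds that constant by at least $p/4$.

For large $\kappa$, the two cases differ in optimal cost by at least $\delta^2p/5$. This margin is inverse polynomial in $K$, and all times and probabilities have numerators and denominators polynomial in $K$. Q.E.D.

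**Corollary 1:** *The problem is strongly NP-hard for (i) pentadiagonal matrices, (ii) trees of maximum degree three, and (iii) symmetric probabilities on trees.*

**Proof:** The next lemma lets any block play the part of the hub.

**Lemma 2.** *Suppose task 0 has time zero and row sum at most $1/2$. Replace it by a strongly connected digraph $C$, attaching each arc into or out of 0 to any prescribed task of $C$. Let $n$ be the new number of tasks, and let $0<\eta\le1/4$. In polynomial time one can construct an instance on the new pattern whose optimum is within $4n\eta f$ of the old optimum $f$.*

The networks above have $f=O(\delta^{-3})$. So $\eta=\delta^6$ preserves the margin, provided $K\ge n$. The construction in the Appendix also keeps the numbers in Theorem 2 polynomially bounded. For (i), the even-numbered tasks form $C$ and the odd-numbered tasks are the spokes. For (ii), take $C$ to be a path with one spoke at each task.

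For (iii), note that all row sums in the star of Theorem 2 are at most $1/2$. Give each task $v$ a twin $v'$ of time zero. For small $\varepsilon>0$, define a symmetric instance on a tree by

$$P'_{uv}=\varepsilon c_{uv},\qquad P'_{vv'}=P'_{v'v}=1-\varepsilon d_v/2,\qquad t'_v=\varepsilon a_v.$$

Its row sums are at most 1. Fix a set of present tasks, and let $h'$ solve (1) for it. Eliminating the twins gives

$$h'(v)=\lambda_v\Big(t_v+\sum_uP_{vu}h'(u)\Big).$$

Here $\lambda_v=(1-\varepsilon d_v/4)^{-1}$ if $v$ and $v'$ are both present, $\lambda_v=\varepsilon d_v$ if only $v$ is present, and $\lambda_v=0$ otherwise. A present twin has $h'(v')=(1-\varepsilon d_v/2)h'(v)$.

Let $S$ be the set of $v$ whose pair is complete, and put $\zeta=\varepsilon\max_v d_v$. Then $\lambda$ is within $\zeta$ of the indicator of $S$. Since the row sums of $P$ are at most $1/2$, we get $|h'(v)-h_S(v)|=O(\zeta\max_u t_u)$. Up to this error, the task that completes a pair has the corresponding stage time in the star, and the other task has stage time zero. An inverse polynomial $\varepsilon$ preserves the margin. Q.E.D.

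Part (i) shows that the Example cannot be extended to a second superdiagonal unless P = NP. Part (iii) shows the same for extending the symmetric case of Banerjee et al. (2007, Theorem 2) to the full model.

### 3.4 Complexity of an Arbitrary Pattern

Subset Sum asks whether some of $\nu$ given positive integers add up to a target $B$. Say that $D$ *encodes $\nu$ numbers* if every instance of that size can be converted in polynomial time into at most $n$ DSM instances on $D$, each with a threshold. The answer must be yes exactly when one of the optima is at most its threshold. The conversion may be given, as advice, a subgraph of $D$ that depends only on $D$ and $\nu$.

**Theorem 3:** *Every pattern encodes $\nu$ numbers for $1\le\nu\le m-1$. Every mutual pattern also does so for $1\le\nu\le\frac1{12}\log_2(s/n^5)$.*

**Proof:** Tasks of $D$ that we do not use receive time zero and no probabilities. Let $W$ be the total of the given numbers, and assume $0\le B\le W$. Take $K=13Wn^2$, which has polynomial length.

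*Arbitrary patterns.* Use the star of Theorem 2 with the given numbers as leg lengths, one barrier, and $T_1=B$. By (3), its optimum decides the instance. It has $\nu+1\le m$ spokes.

We now stretch each spoke $v$ into a directed path as long as the petal that is to carry it. The hub calls the first task with the probability with which it called $v$. Each task calls the next with probability 1. The last task has the time and return probability of $v$, and the others have time zero.

An incomplete path does not affect any task outside it. The task that completes the path has the stage time that $v$ had. The remaining tasks have nonnegative stage times, which vanish if the path is sequenced in its own order. So the optimum is unchanged, and Lemma 2 places the instance on $D$.

*Mutual patterns.* We may assume $\nu>m-1$. Consider a block together with disjoint paths outside it, each having its first task adjacent to the block. Let $\ell_1,\ell_2,\dots$ be the numbers of tasks on these paths, and let $\Psi$ be the largest possible value of $\prod_i(\ell_i+1)$. There are at most $m$ paths, since their first tasks are petals. Also $\Psi\ge2^m$, since the first task of any petal is such a path.

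**Lemma 3.** *Every mutual pattern satisfies $s\le n\Psi^4$.*

Take a block and paths that attain $\Psi$. The first task of path 1 will be the only barrier. For $i\ge2$ put $b_i=\lfloor\log_2(\ell_i+1)\rfloor-1$. Lemma 3 and the bound on $\nu$ give

$$3\nu\le\log_2\Psi-\log_2n\le\sum_{i\ge2}b_i+2(m-1)\le\sum_{i\ge2}b_i+2\nu .$$

Hence we can distribute the given numbers so that path $i$ receives at most $b_i$ of them. Paths that receive none are dropped. Each remaining path becomes a leg of length $L=13Wn$, as follows.

List the subset sums of its numbers as $u_0=0,u_1,u_2,\dots$. Put a *marked* task at each position $12Wj+u_j$. The distance $\lambda$ between consecutive marked tasks lies in $[11W,13W]$. Between them put one unmarked task, creating the gaps

$$g=\tfrac12\Big(\lambda+\sqrt{\lambda(16W-\lambda)}\Big)\ge8.5W\qquad\text{and then}\qquad g'=\lambda-g\ge W.$$

These satisfy $g^2+g'^2=8W\lambda$. The leg uses at most $2^{b_i+1}-1\le\ell_i$ tasks, and its final gap is at least $11W$.

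For a possible reach $x$ of leg $i$, write the sum of the squared gaps below $x$ as $8Wx+e_i(x)$. Then $e_i(x)=0$ at marked positions. At unmarked positions and at $L$, we have $e_i(x)\ge1$.

Choose

$$\chi=\frac{(1-2p)N_1}{2(N_1+2)},\qquad \sigma=(1+2\chi)N_1 .$$

The coefficient of $Y_1$ in $Q$ is then $\chi$. After the barrier, advances have coefficient $\gamma(N_1)=-\chi<0$. Before it, they have coefficient $\gamma_0=(1-p)/2-\chi>p/2$.

Fix the reaches $x_i$ at the moment the barrier is sequenced. By these signs, $Q$ is least when each leg advances one gap at a time before the barrier and in a single step after it. Both can be arranged: for the single step, sequence the task at $x_i$ last on its leg. The least value is

$$\frac p2(X_1-T_1)^2+\sum_i\Big[\chi x_i^2-\chi(L-x_i)^2+\gamma_0\big(8Wx_i+e_i(x_i)\big)\Big].$$

The terms in $x_i^2$ cancel, leaving the linear term $\mu X_1$ with $\mu=2\chi L+8W\gamma_0$. For $J\in\{0,\dots,n-1\}$, set $T_1=12WJ+B+\mu/p$, which is less than $K^6$. The least value becomes

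$$\text{const}+\frac p2(X_1-12WJ-B)^2+\gamma_0\sum_ie_i(x_i).$$

This equals the constant if all the $x_i$ are marked and $X_1=12WJ+B$. Otherwise it exceeds the constant by at least $p/2$. A sum of one $u_j$ from each leg lies in $[0,W]$. So the first case occurs for some $J$ exactly when a subset has sum $B$.

Finally, round the unmarked positions to multiples of $\delta$. This changes $Q$ by $O(\delta)$. Lemmas 1 and 2 now give the $n$ required instances on $D$. Q.E.D.

A class of patterns may contain members of only a few sizes. We therefore use the Exponential Time Hypothesis (Impagliazzo et al. 2001) in a non-uniform form, required at all large sizes.

**Hypothesis E.** *There is $c>0$ such that, for all large $k$, no Boolean circuit of size $2^{ck}$ decides satisfiability of 3-CNF formulas with at most $k$ clauses.*

**Corollary 2:** *Assume Hypothesis E, and let $\mathcal C$ be any class of patterns.*

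*(a) If the patterns are mutual, the DSM problem on $\mathcal C$ is solvable in polynomial time if and only if $s\le n^{O(1)}$ on $\mathcal C$.*

*(b) In general, it is solvable in quasi-polynomial time if and only if $s\le2^{(\log n)^{O(1)}}$ on $\mathcal C$.*

**Proof:** Sufficiency is Theorem 1. For necessity, recall that the textbook reduction turns a formula with $k$ clauses into a Subset Sum instance with $O(k)$ numbers of $O(k)$ bits (Cormen et al. 2009, Section 34.5.5).

If the bound in (a) fails, there are patterns in $\mathcal C$ with $\log s/\log n\to\infty$. By Theorem 3 they encode all formulas with $k=\Theta(\log s)$ clauses, and $n=2^{o(k)}$. With the advice hard-wired, a polynomial algorithm gives circuits of size $2^{o(k)}$ for infinitely many $k$. This contradicts Hypothesis E.

If the bound in (b) fails, Theorem 1 shows that $m$ exceeds every fixed power of $\log n$ along some sequence of patterns. Taking $k=\Theta(m)$, a quasi-polynomial algorithm gives the same contradiction. Q.E.D.

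## 4. Computational Issues

The hard instances above call for a heuristic with a guarantee. Call $P$ *reversible* if $d_uP_{uv}=d_vP_{vu}$ for some positive numbers $d_v$. Symmetric matrices are reversible. So are the matrices with equal positive probabilities in each DSM column that Banerjee et al. (2007) tested: if $P_{uv}=p_u$ for $v\ne u$, take $d_u=1/p_u$.

Put $a_v=d_vt_v$, and define the index

$$I_S(v)=\sum_{u\in S}a_uH_S(u,v).$$

Electrically, this is the current that $v$ would draw if it were grounded. The heuristic has two steps.

1. Start with $S=V$.
2. Put a task of $S$ with the largest index in the last free position, and delete it from $S$. Repeat until $S$ is empty.

**Theorem 4:** *For reversible $P$, this sequence costs at most $2f$. A sequence of cost at most $2f$ can also be found in polynomial time on every tree pattern.*

**Proof:** The argument resembles the histogram analysis of Feige et al. (2004). Let $G_S$ be the inverse of the restriction of $\mathrm{diag}(d)(I-P)$ to $S$. It is symmetric, $h_S=G_Sa$, and $G_S(u,v)=H_S(u,v)\rho_S(v)$, where $\rho_S(v)=G_S(v,v)$. Hence $h_S(v)=\rho_S(v)I_S(v)$. Both factors increase with $S$, because $d_v\rho_S(v)$ is the expected number of visits to $v$ in a run from $v$.

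Put $E(S)=\sum_ua_uh_S(u)$. By (2),

$$E(S)-E(S\setminus v)=I_S(v)h_S(v)=\rho_S(v)I_S(v)^2.\tag{4}$$

The indices chosen by the heuristic do not increase as $S$ shrinks. For $y>0$, let $S(y)$ be the set of tasks chosen with index at most $y$. This is an initial segment of the sequence, and $I_{S(y)}(v)\le y$ for all its tasks. By the first equality in (4), the heuristic costs $\int_0^\infty E(S(y))\,y^{-2}\,dy$.

Let $\rho_v^*,I_v^*$ be the two factors of the stage time of $v$ in an optimal sequence. Build up $S(y)$ in the optimal order. Then (4) and monotonicity give

$$E(S(y))\le\sum_v\rho_v^*\min(y,I_v^*)^2.$$

Integrating bounds the cost by $2\sum_v\rho_v^*I_v^*=2f$.

On a tree pattern, each strong component of the digraph of positive probabilities is a subtree with positive probabilities in both directions. It is therefore reversible. Apply the heuristic to each component and concatenate the results as in Theorem 1. Q.E.D.

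## 5. Conclusions

Sparsity, a narrow band and symmetry do not by themselves make a DSM easy to sequence exactly. What matters is the number of blocks. A project with a long chain of feedback can be optimized quickly. An integration task with many spokes can already be intractable, although Theorem 4 limits the loss there to a factor of 2.

Three questions remain. First, we have not determined whether Corollary 2(a) holds for patterns with one-way dependencies. Second, our reductions use some zero times and data of very different magnitudes, and the complexity of trees with unit task times is unresolved here. Third, we do not know whether the factor in Theorem 4 can be improved.

## Appendix: Proofs of Lemmas 1, 2 and 3

### Proof of Lemma 1

**Voltages.** Fix the set of present tasks. Let $R$ be the voltage of the hub, which is zero if the hub is absent, and put $U=\theta+R$. Consider a leg with reach $x$, and put $r=\delta x$. Its task at position $y<x$ has voltage $\varphi(\delta y)$, where

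$$\varphi(\xi)=\frac{U-\sigma r^2/2}{1+r}\,(r-\xi)+\frac\sigma2(r^2-\xi^2).$$

Indeed, $\varphi''=-\sigma$ gives Kirchhoff's law at the interior tasks, $-\varphi'(0)=U-\varphi(0)$ gives it at position 0, and $\varphi(r)=0$.

A present barrier has voltage $t_z+w_zR$, where $t_z=1/(p\delta^3)$. If the hub is present, its equation is therefore

$$U=N+p\sum_i\varphi_i(0)+p\delta^3R\sum_{z\text{ present}}w_z.$$

Since $\varphi_i(0)\le\delta x_iU+\sigma\delta^2x_i^2/2$, this implies $U\le K^{O(1)}$. Expanding gives

$$\varphi(\delta y)=\delta U(x-y)-\delta^2Ux(x-y)+\tfrac12\sigma\delta^2(x^2-y^2)+O(\delta^3),\tag{5}$$

and, when the hub is present,

$$U=N+\delta pNX+\delta^2\big[p^2NX^2+p(\sigma/2-N)Y\big]+O(\delta^3).\tag{6}$$

**Leg tasks that are not advances.** Such a task is cut off from the hub by an absent task. Let the nearest grounded points on its two sides be at distances $y$ and $y'$. Its stage time is

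$$\tfrac12\sigma\delta^2yy'=\tfrac14\sigma\delta^2\big[(y+y')^2-y^2-y'^2\big].$$

The task lies strictly inside the interval crossed by exactly one later advance. Within that interval these terms telescope to $\frac14\sigma\delta^2(\Delta^2-\sum g^2)$, where $g$ ranges over the gaps in the interval. Every gap is crossed once. So these tasks contribute a constant, plus $\sigma\delta^2\Delta^2/4$ for each advance.

**Regular sequences.** The hub has stage time zero. Let an advance take $x,X,Y$ to $x',X',Y'$. Apply (5) with reach $x'$ and position $x$, together with (6) and the identities

$$2X'\Delta=X'^2-X^2+\Delta^2,\qquad 2x'\Delta=Y'-Y+\Delta^2.$$

Including the term $\sigma\delta^2\Delta^2/4$, the advance contributes

$$\delta N(X'-X)+\delta^2\Big[\frac{pN}2(X'^2-X^2)+\frac{\sigma-N}2(Y'-Y)+\gamma(N)\Delta^2\Big]+O(\delta^3).$$

For $Z$ equal to $X$, $X^2$ or $Y$, summation by parts gives $\sum N(Z'-Z)=\text{const}-\sum_zZ_z$. Hence the legs contribute in total

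$$\text{const}-\delta\sum_zX_z+\delta^2\Big[\sum_z\frac{Y_z-pX_z^2}2+\sum_{\text{advances}}\gamma(N)\Delta^2\Big]+O(\delta^3).$$

By (6), the stage time $t_z+w_z(U-\theta)$ of barrier $z$ is

$$\text{const}+\delta X_z+\delta^2\Big[pX_z^2-pT_zX_z+\Big(\frac\sigma{2N_z}-1\Big)Y_z\Big]+O(\delta^3).$$

On adding these, the first-order terms cancel and we obtain the stated formula.

**Other sequences.** All leg tasks have stage time $O(\delta)$. Up to $O(\delta)$, the rest of the cost is $\sum_zt_z$ plus the following charges. A barrier that precedes the hub adds 1, through the stage time of the hub. A barrier $z$ that follows the hub adds $w_z$ times its rank among the barriers.

For large $\kappa$ we have $Mw_z\le1/2$ and $w_z-w_{z+1}\ge K^{-9}$. By the rearrangement inequality, placing a barrier before the hub or out of order therefore costs at least $K^{-9}-O(\delta)$ more than a regular sequence.

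Suppose finally that the barriers are correctly placed but some advance precedes the hub. Such advances have $U=\theta=N$, so the first-order terms cancel as before. By (6), however, the hub now has stage time $\delta p\theta X+O(\delta^2)$ with $X\ge1$. The cost is at least $F+\delta-O(\delta^2)$, whereas regular sequences cost $F+O(\delta^2)$. Q.E.D.

### Proof of Lemma 2

Assume $|C|\ge2$, since otherwise there is nothing to do. Take a closed walk through all of $C$ with at most $n^2$ steps. Let it leave $u$ exactly $n_u$ times, and let $\Pi_{uv}$ be the fraction of those steps that go to $v$.

The vector $(n_u)$ is invariant for $\Pi$, so the mean return time to $v$ is at most $n^2/n_v$. If $\Pi_{vu}>0$, then $\Pi_{vu}\ge1/n_v$, and so the mean time from $u$ to $v$ is at most $n^2$. Summing along a path shows that all mean hitting times of $\Pi$ are at most $n^3$.

Put $\varepsilon=\eta/n^3$, and give the tasks of $C$ time zero. Arcs entering 0 keep their probabilities. An arc from 0 to $v$ that is attached at $u$ gets probability $\varepsilon P_{0v}/n_u$. At one fixed $u_0\in C$, the run stops with probability $\varepsilon(1-\sum_vP_{0v})/n_{u_0}$. Let $\varepsilon_u\le\varepsilon$ be the total probability assigned in these ways at $u$, so that $\sum_un_u\varepsilon_u=\varepsilon$. With the remaining probability, $u$ calls a task of $C$ according to $\Pi$. A walk in $C$ is thus interrupted before reaching a prescribed task with probability at most $\eta$.

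Fix a set of present tasks, with part $S$ outside $C$, and let $h'$ solve (1) for it. Let $h^-$ and $h^+$ be the least and greatest values of $h'$ on $C$. In the old instance, let $q(v)$ be the probability that a run in $S$ from $v$ ends by calling 0, with $q=0$ outside $S$. For $v\notin C$,

$$h_S(v)+q(v)h^-\le h'(v)\le h_S(v)+q(v)h^+.\tag{7}$$

**Case 1: some task of $C$ is absent.** An uninterrupted walk reaches an absent task at no cost. Hence $h^+\le\eta(f+h^+)$, and so $h^+\le2\eta f$.

**Case 2: all of $C$ is present.** Now $h^-\ge(1-\eta)h^+$. Multiply equation (1) for $u\in C$ by $n_u$ and sum over $u$. By invariance,

$$\sum_{u\in C}n_u\varepsilon_u(\Pi h')(u)=\varepsilon\sum_vP_{0v}h'(v).$$

So $\sum_vP_{0v}h'(v)$ lies between $h^-$ and $h^+$. Put $\alpha=\sum_vP_{0v}h_S(v)$ and $\beta=\sum_vP_{0v}q(v)\le1/2$. Then (7) gives

$$(1-\eta)h^+\le\alpha+\beta h^+,\qquad h^-\ge(1-\eta)(\alpha+\beta h^-).$$

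In the old instance, $R=h_{S\cup\{0\}}(0)=\alpha/(1-\beta)\le f$ and $h_{S\cup\{0\}}(v)=h_S(v)+q(v)R$. The two inequalities yield $(1-2\eta)R\le h^-\le h^+\le(1+4\eta)R$.

Map each new sequence to an old one by putting 0 in the place of the last task of $C$ and deleting the rest of $C$. This map is onto. By the two cases and (7), each deleted task has stage time at most $2\eta f$, and every other stage time changes by at most $4\eta f$. Q.E.D.

### Proof of Lemma 3

Fix a task $r$ and an ordering of the tasks. Given a block $C$ containing $r$, we grow a tree from $r$ and examine its tasks in depth-first order. A task in $C$ is *accepted*, and all its neighbors not yet in the tree become its children. A task outside $C$ is *rejected* and stays a leaf. Since $C$ is connected, the accepted tasks are exactly $C$.

The leaves other than $r$ are one-task petals on the rest of the tree, so there are at most $m$ of them. Divide the tree, without $r$, into *threads*: maximal downward paths in which every task but the last has exactly one child. Each thread ends at a leaf or at a task with two or more children. Hence there are at most $2m$ threads.

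Record one integer for each thread, in depth-first order. Record 0 if its last task is accepted, and otherwise record its number of tasks. Pad the word with zeros to length $2m$.

The word determines $C$, because the growth can be replayed. On reading 0, accept tasks until one receives no child or at least two. On reading $\ell>0$, accept $\ell-1$ tasks and reject the next.

The threads with positive entries end at leaves. They are disjoint paths attached to the rest of the tree, which is a block. So every word $(\ell_1,\dots,\ell_{2m})$ that occurs has $\prod_j(\ell_j+1)\le\Psi$. The number of such words is at most

$$\sum_{\ell_1,\dots,\ell_{2m}\ge0}\frac{\Psi^2}{\prod_j(\ell_j+1)^2}=\Psi^2\Big(\frac{\pi^2}6\Big)^{2m}\le\Psi^2\,4^m\le\Psi^4.$$

Summing over the $n$ choices of $r$ proves the lemma. Q.E.D.
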